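# Grinding Without the Graph Lemma: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the data-dependent Stackelberg regret bound that Chen, Liu and Podimata state for their Grinding Algorithm. As stated, the bound is false. There are instances on which it promises regret $O(\sqrt{T\log T})$ while every learner suffers $T/2$, and the algorithm itself has linear regret even against truthful agents. We then derive corrected versions from one short lemma, with no graph theory, no forced exploration and no knowledge of the horizon. Under the feedback properties that the original argument takes for granted, we recover the full bound with one logarithmic factor removed. These properties hold for all finite action sets. For continuous action sets, a one-line change to the estimator gives the bound without any oracle, up to an additive term that we show is unavoidable.

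## 1 Introduction

A lender who publishes a scoring rule should expect applicants to adjust their files to it. She sees only the adjusted file, so she cannot always tell how a different rule would have fared. If adjustments are small, however, she can tell for every rule whose boundary is far from that file.

Chen, Liu and Podimata [6] built the Grinding Algorithm on this observation. It cuts the space $\mathcal A$ of linear classifiers into polytopes and runs exponential weights over them. Their main result [6, Theorem 4.1] states that, for known or unknown horizon $T$, the Stackelberg regret satisfies

$$
\mathcal R(T)\le O\left(\sqrt{\max_{t\le T}\Big\{\log\frac{T\,k_t\,\lambda(\mathcal A)}{\lambda(\underline p)}+\lambda(M_t)\Big\}\cdot\log\frac{\lambda(\mathcal A)}{\lambda(\underline p)}\cdot T}\right). \tag{1}
$$

Here $\lambda$ is Lebesgue measure and $\underline p$ is the smallest final polytope of positive measure. The set $M_t$ is the union of the "middle" polytopes, those with classifiers passing near agent $t$. The number of other polytopes is $k_t$, which we read as at least 1.

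### 1.1 Our Results and Techniques

**We do not prove (1) as stated, because it is false.** No learner attains it on $\mathcal A=[-1,1]^{d+1}$ (Theorem 3.1), and Grinding violates it against one truthful agent repeated $T$ times (Proposition 4.1). Both examples also refute the published form [7, Theorem 4.1]. The error is in the unbiasedness claim [6, Lemma B.1]. Some actions are observed only when they are played. This event has probability zero, but the argument uses the sampling *density* in place of that probability.

Theorem 4.1 gives three corrected statements.

- **(a)** Whenever the feedback has the properties asserted in [6], bound (1) holds with its first logarithm replaced by 1. This covers every finite action set, with counting measure and a middle set matched to the algorithm's cuts.
- **(b)** With no assumption on the feedback, a modified estimator needs no oracle and replaces the whole maximum in (1) by 1. It pays in addition for the rounds in which the *comparator* passes near the agent. In the worst case, half of this extra term is necessary.
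- **(c)** On the cube, the original estimator obeys the same bound, but pays for the rounds in which the *learner's* action passes near the agent.

The original argument combines two moment lemmas, a second-order regret bound, and a variance lemma. The last of these builds a feedback graph on polytopes and invokes [1, Lemma 5], which in turn requires uniform exploration. We use one potential lemma, which includes the tuning of the learning rate. The graph argument becomes the single line (7). Our proofs rely on no outside results.

### 1.2 Related Work

Online strategic classification was introduced by Dong et al. [8]. The model, the cuts and the oracle used here come from [6, 7]. Those papers contain the only arguments for (1) that we know of, and we know of no earlier correction. Shao et al. [13] prove lower bounds for finite classes under unknown manipulations. Hutton et al. [10] obtain optimal regret for finite classes with a known manipulation graph.

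Our tools are standard in online learning. The potential argument is that of Hedge and Exp3 [9, 3]. That forced exploration can be dropped is due to Stoltz [14], and to Alon et al. [2] for feedback graphs. Charging one unit per clique goes back to Mannor and Shamir [12]. Rates like our finite-set one are known from this literature, as [7] notes. The closest analysis is the continuous Exp3-SET of Balcan et al. [4], which has a volume-ratio term and no forced exploration, but assumes that the feedback sets form a partition. The doubling trick is suggested in [7], and our modified estimator is the usual margin loss. Our lower bound embeds the classical hardness of learning thresholds [11, 5] in the agents' costs.

## 2 Model

Let $\mathcal X=[0,1]^d\times\{1\}$ and $\mathcal A\subseteq[-1,1]^{d+1}$. In the *continuous case*, $\lambda$ is Lebesgue measure, and every nonempty relatively open subset of $\mathcal A$ has positive measure. The main example is the full cube. In the *finite case*, $\mathcal A$ is finite and $\lambda$ is counting measure. Round $t$ runs as follows.

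1. Nature, knowing the past, picks an agent with features $x_t\in\mathcal X$, a label $y_t\in\{\pm1\}$, and a utility $v_t(\alpha,z)-c_t(\alpha,z)$ for reporting $z$ against classifier $\alpha$. His best response $r_t:\mathcal A\to\mathcal X$ is measurable and satisfies $\|r_t(\alpha)-x_t\|_2\le\delta$, where $\delta>0$ is known.
2. The learner draws $\alpha_t\in\mathcal A$.
3. She observes $r_t(\alpha_t)$ and $y_t$, and loses $\ell_t(\alpha_t)$, where $\ell_t(\alpha)=\mathbb 1\{\operatorname{sgn}\langle\alpha,r_t(\alpha)\rangle\ne y_t\}$ and $\operatorname{sgn}0=+1$.

This is the 0–1 loss used in [6, Section 4] and [7]. We write $\Pr_t$ and $\mathbb E_t$ for conditioning on everything before $\alpha_t$ is drawn. Quantities determined by then are called *predictable*.

Put $\rho=\sqrt d\,\delta$. The last feature never moves, so Cauchy–Schwarz gives

$$
|\langle\alpha,\,r_t(\alpha')-x_t\rangle|\le\rho\qquad\text{for all }\alpha,\alpha'\in\mathcal A. \tag{2}
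$$

**Definition 2.1 (Cuts and Band).** Let

$$
H_t^{\pm}=\{\alpha\in\mathcal A:\ \pm y_t\langle\alpha,r_t(\alpha_t)\rangle\ge4\rho\},\qquad B_t=\{\alpha\in\mathcal A:\ |\langle\alpha,x_t\rangle|\le5\rho\}.
$$

By (2), $\ell_t=0$ on $H_t^+$ and $\ell_t=1$ on $H_t^-$. Also, whatever is played,

$$
\pm y_t\langle\alpha,x_t\rangle>5\rho\quad\Longrightarrow\quad\alpha\in H_t^\pm. \tag{3}
$$

**Definition 2.2 (Cells).** Let $\mathcal P_1=\{\mathcal A\}$ in the continuous case, and let $\mathcal P_1$ consist of singletons in the finite case. Obtain $\mathcal P_{t+1}$ by splitting each cell of $\mathcal P_t$ into its parts in $H_t^+$, in $H_t^-$, and in neither. Let $\underline p_t$ be a smallest cell of positive measure in $\mathcal P_t$, and set

$$
\Lambda_t=1+\log\frac{\lambda(\mathcal A)}{\lambda(\underline p_t)},\qquad \underline p=\underline p_{T+1},\qquad\Lambda=\Lambda_{T+1}.
$$

The sequence $\Lambda_t$ is nondecreasing. The single-point polytopes of [6] are Lebesgue-null and are excluded from $\underline p$ there too, so we omit them.

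## 3 Stackelberg Regret and Its Limits

**Definition 3.1 (Stackelberg Regret).** Let $\mathcal R(T,\alpha^*)=\mathbb E\sum_{t\le T}\big(\ell_t(\alpha_t)-\ell_t(\alpha^*)\big)$ and $\mathcal R(T)=\sup_{\alpha^*\in\mathcal A}\mathcal R(T,\alpha^*)$.

Cell volumes alone cannot control this quantity.

**Theorem 3.1.** *Let $\mathcal A=[-1,1]^{d+1}$, $\rho\le1/6$ and $1\le n\le T$. For every learner, even one told all the maps $r_t$ in advance, there are a fixed sequence of agents and an action $\alpha^*$ of zero loss such that:*

- *all reports lie in a three-point set that depends only on $d$ and $\delta$;*
- *$\alpha^*\in B_t$ in exactly $n$ rounds;*
- *$\mathcal R(T,\alpha^*)\ge n/2$.*

Three reports allow only six cutting hyperplanes. Hence $\lambda(\underline p)$ is bounded below in terms of $d$ and $\delta$, and the right side of (1) is $O_{d,\delta}(\sqrt{T\log T})$. Taking $n=T$ refutes (1) for every algorithm.

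In the construction, agent $t$ finds manipulation worthwhile according to the $t$-th binary digit of the classifier's intercept. Some intercept then fits any sequence of labels. The proof is in Appendix A.

## 4 The Grinding Algorithm

**Overview.** After round $t$, the learner knows $\ell_t$ on $N_t=H_t^+\cup H_t^-\cup\{\alpha_t\}$. She extends this knowledge to an estimate $\hat\ell_t\ge0$ on all of $\mathcal A$ and updates exponential weights.

**Definition 4.1 (In-Oracle).** The oracle returns $P_t(\alpha)=\Pr_t[\alpha\in N_t]$ for a queried action $\alpha$, and $P_t(p)=\Pr_t[p\subseteq N_t]$ for a queried polytope $p$.

These probabilities depend only on $r_t$ and the learner's distribution, so the oracle is of no help in Theorem 3.1.

**Definition 4.2 (Estimators).**

- The *importance-weighted* estimator, analyzed in [6], is $\hat\ell_t(\alpha)=\ell_t(\alpha)\mathbb 1\{\alpha\in N_t\}/P_t(\alpha)$, taken to be 0 where $P_t(\alpha)=0$. With it we use $V_t=\int f_t/P_t\,d\lambda$, where $f_t$ is the sampling density.
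- The *polytope* estimator, from the pseudocode of [6, 7], equals $1/P_t(p)\in[1,\infty]$ on each cell $p\in\mathcal P_{t+1}$ inside $H_t^-$, and 0 on the other cells. With it we use $V_t=1$.
- The *cautious* estimator is $\hat\ell_t(\alpha)=\mathbb 1\{\alpha\notin H_t^+\}$. With it we use $V_t=1$.

> **Algorithm 1 (Grinding).** For $t=1,2,\dots$:
>
> 1. Let $\hat L_t=\sum_{s<t}\hat\ell_s$ and $S_t=1+\sum_{s<t}V_s$.
> 2. Round $\Lambda_t$ and $S_t$ up to powers of two, $K_t$ and $J_t$. Set $\eta_t=\sqrt{K_t/J_t}$.
> 3. Draw $\alpha_t$ from the density $f_t\propto e^{-\eta_t\hat L_t}$ with respect to $\lambda$.
> 4. Observe $r_t(\alpha_t)$ and $y_t$. Compute $\mathcal P_{t+1}$, $\hat\ell_t$ and $V_t$.

When the estimates are constant on cells, step 3 draws a cell and then a uniform point in it. This is the algorithm of [6], with exploration rate $\gamma=0$ and an explicit learning rate. No choice of these two rates rescues (1).

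**Proposition 4.1.** *Let $\mathcal A=[-1,1]^{d+1}$ and $\rho\le1/6$. Suppose every agent has label $+1$ and truthfully reports $(0,\dots,0,1)$. Then the partition consists of the same three cells after every round. Yet with the importance-weighted or polytope estimator, any learning rates and any amount of uniform exploration, $\mathcal R(T)\ge2\rho T$.*

The argument in [6] takes two properties of the importance-weighted estimator for granted. We require them only almost everywhere.

- **(C1)** $\hat\ell_t$ is constant on each cell of $\mathcal P_{t+1}$.
- **(C2)** For a predictable set $M_t$, we have $P_t\ge f_t$ on $M_t$, and $P_t\ge\Pr_t[\alpha_t\notin M_t]$ off $M_t$.

The first is asserted after Algorithm 1 of [6], and the second in the proof of its Lemma B.3. On the full cube (C2) always fails, since $P_t=0$ near the origin.

**Theorem 4.1.** *Algorithm 1, which does not use $T$, satisfies the following for every $T$.*

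**(a)** *With the importance-weighted estimator, if (C1) and (C2) hold in every round, then*

$$
\mathcal R(T)\le18\,\mathbb E\sqrt{\Big(1+\max_{t\le T}\lambda(M_t)\Big)\,\Lambda\,T}.
$$

*In the finite case both conditions always hold, with $M_t=B_t$.*

**(b)** *With the cautious estimator, for every $\alpha^*\in\mathcal A$,*

$$
\mathcal R(T,\alpha^*)\le18\,\mathbb E\sqrt{\Lambda T}+\mathbb E\,\#\{t\le T:\alpha^*\in B_t\}.
$$

**(c)** *With the polytope estimator on the full cube,*

$$
\mathcal R(T)\le18\,\mathbb E\sqrt{\Lambda T}+\mathbb E\,\#\{t\le T:\alpha_t\in B_t\}.
$$

The expectations appear because $\underline p$ is random. Once there are two cells of positive measure, $\lambda(\mathcal A)/\lambda(\underline p)\ge2$, so each square root above is at most a constant times the one in (1). In particular, (b) gives (1) on the cube whenever some optimal action lies in the band in only $O(\sqrt T)$ rounds.

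*Proof Sketch.* Up to an error $\eta_tV_t/2$, the probability of a mistake is at most the expected fraction of weight removed in the round, divided by $\eta_t$. The total weight never falls below that of the best cell, which limits how much can be removed. Under (C2), the middle set contributes at most $\lambda(M_t)$ to $V_t$, and all other actions together contribute at most 1. The complete proof is in Appendix B.

## 5 Discussion and Open Questions

Cell volumes measure the cost of learning from what the cuts reveal. They say nothing about losses inside the band, and Theorems 3.1 and 4.1(b) place the worst-case price of each round the comparator spends there between $1/2$ and $1$.

Theorem 3.1 uses costs that depend on the deployed classifier, as the models of [6, 7] allow. Proposition 4.1 does not need this. We leave open how far the additive term can be reduced when agents value only acceptance and their costs depend only on the report.

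## Appendix A Supplementary Material for Section 3

Write $z(s)=(s,0,\dots,0,1)$, and let $b$ denote the last coordinate of $\alpha$.

*Proof of Theorem 3.1.* Let $y_1,\dots,y_n$ be independent uniform signs. Agent $t\le n$ has $x_t=z(0)$ and keeps the label $y_t$ whatever he reports. He values acceptance at $1/2$ and rejection at 0. Reporting $z(0)$ is free. Reporting $z(\delta)$ costs $1/4$ if $\lfloor2^t|b|/\delta\rfloor$ is odd, and 1 otherwise. Every other report costs 1.

His unique best response is therefore $z(\delta)$ when $\alpha$ rejects $z(0)$, accepts $z(\delta)$, and $\lfloor2^t|b|/\delta\rfloor$ is odd. Otherwise it is $z(0)$. Agents $t>n$ have $x_t=z(1)$, $y_t=+1$ and the same values. They pay 1 for any change, so they are truthful.

The maps $r_t$ do not depend on the labels. For $t\le n$, the prediction $\operatorname{sgn}\langle\alpha_t,r_t(\alpha_t)\rangle$ is thus independent of $y_t$ and is wrong with probability $1/2$. Fix labels for which the learner's expected loss is at least $n/2$, and set

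$$
\theta=\delta\Big(2^{-n-1}+\sum_{t\le n}2^{-t}\,\mathbb 1\{y_t=+1\}\Big)\in(0,\delta),\qquad\alpha^*=(1,0,\dots,0,-\theta).
$$

This action rejects $z(0)$ and accepts $z(\delta)$, and $\lfloor2^t\theta/\delta\rfloor$ is odd exactly when $y_t=+1$. So for $t\le n$ it makes no mistake, and it lies in $B_t$ because $\theta<\rho$. For $t>n$ we have $\langle\alpha^*,x_t\rangle=1-\theta>5\rho$, so it is correct and lies outside $B_t$. ∎

## Appendix B Supplementary Material for Section 4

### B.1 Proof of Theorem 4.1

Let $m_t=\operatorname{ess\,inf}\hat L_t$, so that $0=m_1\le m_2\le\cdots$.

**Lemma B.1.** *Suppose each $\hat\ell_t$ takes values in $[0,\infty]$ and is a.e. constant on each cell of $\mathcal P_{t+1}$, and that $m_T<\infty$. Let $g_t:\mathcal A\to\{0,1\}$ and $Q_t:\mathcal A\to[0,1]$ be predictable, with $Q_t>0$ a.e. and $V_t=\int f_t/Q_t\,d\lambda<\infty$. If*

$$
\Pr\nolimits_t\big[\hat\ell_t(\alpha)\ge1/Q_t(\alpha)\big]\ge Q_t(\alpha)\quad\text{for a.e. }\alpha\text{ with }g_t(\alpha)=1, \tag{4}
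$$

*then* $\ \mathbb E\sum_{t\le T}g_t(\alpha_t)\le\mathbb E\,m_T+18\,\mathbb E\sqrt{\Lambda_TS_T}$.

*Proof.* **One round.** Let

$$
h_t=\frac1{\eta_t}\int f_t\,\big(1-e^{-\eta_t\hat\ell_t}\big)\,d\lambda\ \in[0,1/\eta_t].
$$

By (4) and $1-e^{-u}\ge u-u^2/2$ for $u\ge0$, we have almost everywhere

$$
\mathbb E_t\,\frac{1-e^{-\eta_t\hat\ell_t}}{\eta_t}\ \ge\ g_t\,Q_t\,\frac{1-e^{-\eta_t/Q_t}}{\eta_t}\ \ge\ g_t-\frac{\eta_t}{2Q_t}.
$$

Integrate against $f_t$. Since also $g_t\le1$ and $h_t\ge0$,

$$
\mathbb E_t\,g_t(\alpha_t)\le\mathbb E_t\,h_t+\varepsilon_t,\qquad\varepsilon_t=\min\{1,\ \eta_tV_t/2\}. \tag{5}
$$

It remains to bound $\sum_t(h_t+\varepsilon_t)$, which we do on every run.

**One phase.** Let $\{i,\dots,j\}\subseteq\{1,\dots,T\}$ be a maximal interval on which $(K_t,J_t)$ has a constant value $(K,J)$. Put $\eta=\sqrt{K/J}$ and $W_t=\int e^{-\eta\hat L_t}d\lambda$. For $i\le t<j$ we have $W_{t+1}/W_t=1-\eta h_t\le e^{-\eta h_t}$. Also, $\hat L_j=m_j$ a.e. on some cell of $\mathcal P_j$ of positive measure. Hence

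$$
\lambda(\underline p_j)\,e^{-\eta m_j}\ \le\ W_j\ \le\ \lambda(\mathcal A)\,e^{-\eta m_i}\,e^{-\eta(h_i+\dots+h_{j-1})}.
$$

Taking logarithms and adding $h_j\le1/\eta$ gives $\sum_{t=i}^jh_t\le m_j-m_i+\Lambda_j/\eta$. Moreover $\sum_{t=i}^j\varepsilon_t\le\eta S_j/2+1$. Since $\Lambda_j\le K$, $S_j\le J$ and $KJ\ge1$,

$$
\sum_{t=i}^j(h_t+\varepsilon_t)\le m_j-m_i+\tfrac52\sqrt{KJ}. \tag{6}
$$

**All phases.** The differences $m_j-m_i$ sum to at most $m_T$. The product $KJ$ at least doubles from each phase to the next, and it ends at most $4\Lambda_TS_T$. So the last terms of (6) sum to at most $5\sqrt{\Lambda_TS_T}/(1-2^{-1/2})\le18\sqrt{\Lambda_TS_T}$. Take expectations and apply (5). ∎

*Proof of Theorem 4.1(a).* Take $g_t=\ell_t$ and $Q_t=P_t$. The estimates are finite, so $f_t>0$, and then $P_t>0$ a.e. by (C2). Condition (4) holds by the definition of the estimator. By (C2),

$$
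V_t\ \le\ \int_{M_t}1\,d\lambda+\int_{\mathcal A\setminus M_t}\frac{f_t}{\Pr_t[\alpha_t\notin M_t]}\,d\lambda\ \le\ \lambda(M_t)+1, \tag{7}
$$

where the second integral is 0 if its domain is null. Thus $S_T\le T(1+\max_t\lambda(M_t))$.

To bound $m_T$, fix $\alpha^*$. It suffices to find a fixed set $C$ of positive measure on which $\mathbb E_t\hat\ell_t(\alpha)\le\ell_t(\alpha^*)$ for all $t$. Indeed, $m_T$ is at most the average of $\hat L_T$ over $C$, so $\mathbb E\,m_T\le\mathbb E\sum_t\ell_t(\alpha^*)$, and Lemma B.1 gives the bound.

We always have $\mathbb E_t\hat\ell_t(\alpha)\le\ell_t(\alpha)\le1$, so in the finite case $C=\{\alpha^*\}$ works. In the continuous case take $C=\{\alpha\in\mathcal A:\|\alpha-\alpha^*\|_1<\rho\}$. Only rounds with $\ell_t(\alpha^*)=0$ need checking. In them $y_t\langle\alpha^*,r_t(\alpha^*)\rangle\ge0$, so (2) gives $y_t\langle\alpha,r_t(\alpha_t)\rangle\ge-3\rho$ for $\alpha\in C$. Thus $\alpha\notin H_t^-$, and $\hat\ell_t(\alpha)=0$ outside the null event $\alpha_t=\alpha$.

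Finally, in the finite case (C1) is trivial. Condition (C2) holds with $M_t=B_t$, because $\alpha_t\in N_t$ gives $P_t\ge f_t$, and (3) gives $P_t=1$ off $B_t$. ∎

*Proof of Theorem 4.1(b).* Here $\hat\ell_t\ge\ell_t$, so Lemma B.1 applies with $g_t=\ell_t$, $Q_t=1$ and $S_T=T$. Let $G$ be the set of rounds with $y_t\langle\alpha^*,x_t\rangle>5\rho$. These finitely many strict inequalities persist on a neighborhood of $\alpha^*$ in $\mathcal A$. By (3), $\hat\ell_t=0$ on that neighborhood for $t\in G$, so $m_T\le T-|G|$. In every other round, either $\alpha^*\in B_t$ or, by (3), $\ell_t(\alpha^*)=1$. Hence $m_T\le\sum_t\ell_t(\alpha^*)+\#\{t:\alpha^*\in B_t\}$. ∎

*Proof of Theorem 4.1(c).* Take $g_t(\alpha)=\ell_t(\alpha)\mathbb 1\{\alpha\notin B_t\}$ and $Q_t=1$. If $g_t(\alpha)=1$, then $\alpha\in H_t^-$ by (3), so $\hat\ell_t(\alpha)\ge1$ and (4) holds. Actions with $\|\alpha\|_1<4\rho$ never lie in $H_t^-$, so $m_T=0$. Apply Lemma B.1 and use $\ell_t(\alpha_t)\le g_t(\alpha_t)+\mathbb 1\{\alpha_t\in B_t\}$. ∎

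### B.2 Proof of Proposition 4.1

Here $\ell_t(\alpha)=\mathbb 1\{b<0\}$, where $b$ is the last coordinate of $\alpha$, so the best action has zero loss. The cells are the slabs $b\le-4\rho$, $|b|<4\rho$ and $b\ge4\rho$.

Both estimators vanish on $\{b>-4\rho\}$, except possibly at the finitely many points played. Almost every action in this set therefore keeps the largest possible weight, and has density at least $1/\lambda(\mathcal A)$. Mixing with the uniform distribution preserves this. So in every round the learner plays in $\{-4\rho<b<0\}$, and errs, with probability at least $2\rho$. ∎

**Remark B.1.** The band $B_t$ is wider than the middle set of [6], which consists of classifiers within distance $2\delta$ of $x_t$. Some widening is needed even in the finite case. Keep the agents above, and take $2T$ actions $(0,\dots,0,b)$ with $0<|b|<4\rho$, exactly one of them with $b>0$. None is within distance $2\delta$ of $x_t$, so with that middle set (1) would give $O(\sqrt T\log T)$. But the importance-weighted estimator updates only the action played. At least $T$ actions therefore always have maximal weight, the good one is drawn with probability at most $1/T$, and the regret is at least $T-1$.
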